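# High-Order Momentum for the Manifold Proximal Gradient Method: Polylogarithmic Complexity for Sparse PCA and Other Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (PCA) with orthogonal loadings is a nonsmooth problem on the Stiefel manifold. Huang and Wei accelerated the manifold proximal gradient method (ManPG) for this problem with a momentum step and a safeguard, and they asked for convergence rates and for methods of higher order. Known complexity bounds for such methods are polynomial in $1/\varepsilon$ unless a regularity condition holds at the solution. We show that polylogarithmic complexity needs no such condition. The two-point momentum step is replaced by an extrapolation of order $O(\log(1/\varepsilon))$, with a finite-difference corrector and a recursive safeguard. On every subanalytic family of composite problems over a compact manifold, this randomized method uses $O(\log^5(1/\varepsilon))$ ManPG subproblems to approximate a strict local minimizer of an $\varepsilon$-small linear perturbation of the objective. The constant depends on the family, including its dimension, but not on the instance or the starting point. We deduce convergence of the iterates at the rate $\exp(-ck^{1/5})$ for every Kurdyka–Łojasiewicz exponent. For sparse PCA with a fixed penalty and a sparse start, we also deduce an $\tilde O(1/\varepsilon)$ bound that is independent of the size of the data. A lower bound shows that one power of the logarithm is necessary.

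## 1 Introduction

PCA summarizes a data set by a few linear combinations of its variables. These combinations are easier to interpret when each involves few variables. For a data matrix $A\in\mathbb R^{m\times n}$, the penalized ScoTLASS model [21] seeks sparse orthonormal loadings by solving
$$\min_{X\in \mathrm{St}(p,n)}\ -\|AX\|_F^2+\lambda\|X\|_1,\qquad \mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}: X^TX=I_p\}. \tag{1.1}$$
This is an instance of
$$\min_{x\in\mathcal M}\ F(x)=f(x)+g(x), \tag{1.2}$$
where $\mathcal M\subset\mathbb R^d$ is a compact submanifold, $f$ has a Lipschitz gradient, and $g$ is convex and Lipschitz.

Chen, Ma, So and Zhang [7] introduced ManPG for (1.2). Each iteration solves the convex subproblem
$$\min_{\eta\in \mathrm T_x\mathcal M}\ \langle v,\eta\rangle+\frac1{2\mu}\|\eta\|^2+g(x+\eta) \tag{1.3}$$
with $v=\nabla f(x)$, and $O(\varepsilon^{-2})$ iterations give $\varepsilon$-stationarity. Huang and Wei [19] added the FISTA momentum step and a restarting safeguard. Their method, AManPG, is much faster in experiments. They proved subsequential convergence and proposed local rates and high-order methods as future work.

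Later results on fast convergence rely on assumptions about the problem. Feng et al. [16] obtain an accelerated rate under convexity conditions on the manifold. Si et al. [26] and Chen and Huang [6] obtain local superlinear convergence under transversality and second-order conditions. The latter work also shows that transversality can fail for ordinary sparsity patterns.

Without such conditions, the standard tool is the Kurdyka–Łojasiewicz (KL) inequality [2, 20]. For an exponent $\theta\in(1/2,1)$ it gives the rate $k^{-(1-\theta)/(2\theta-1)}$ for the iterates, which is arbitrarily slow as $\theta\to1$. The closest result we know that escapes polynomial rates is due to Davis, Drusvyatskiy and Jiang [12]. They prove local, nearly linear convergence of an adaptive gradient method for smooth functions with fourth-order growth.

There are also obstructions. Hamaguchi, Marumo and Takeda [18] show that deterministic methods need $\Omega(\varepsilon^{-2})$ proximal steps on Euclidean composite problems of unrestricted dimension, even when $f$ is quadratic. For general smooth functions, a power of $1/\varepsilon$ is needed already in dimension two [27, 5]. Neither obstruction applies to a family of bounded geometric complexity, such as (1.1) with $n$ and $p$ fixed.

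*Our contributions are the following.* We give a method that uses only values of $F$, gradients of $f$, the geometry of $\mathcal M$ and the subproblem (1.3). On every subanalytic family it reaches an $\varepsilon$-stationary point with $O(\log^5(1/\varepsilon))$ subproblems, from any starting point and with probability $1-\varepsilon$ (Theorem 3.1). The point it approximates is a strict local minimizer of a slightly tilted objective. No convexity, error bound, strict complementarity or transversality is assumed. To our knowledge the result is new even for $g=0$.

We then derive the rate $\exp(-ck^{1/5})$ for every KL exponent (Corollary 4.1). For (1.1) with a fixed penalty and a sparse start, we improve $\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-1})$ with constants independent of $m$ and $n$ (Corollary 4.2). Finally, we show that $\log(1/\varepsilon)$ is the exact order of the information needed in the worst case (Theorem 4.1).

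These are complexity results. The constants are not explicit and grow rapidly with the dimension, and we prove no rate for AManPG itself. When polynomial data are given explicitly and the dimension is fixed, real algebraic geometry also solves (1.1) in time polylogarithmic in $1/\varepsilon$ [3]. Our method needs no formula for $f$ or $g$ and no degree bound, and it covers non-algebraic objectives.

Several ingredients are classical. Smoothing by the Moreau envelope goes back to [25] in this setting and was used to escape saddle points in [11]. Extrapolation along a valley is the idea of the ravine method [17] and of predictor–corrector continuation [1]. Curves on which the first few coordinates are stationary are also followed in [10]. Generic tilts are studied in [15], and Lemma 3.2 is a quantitative Sard estimate in the style of [28]. Derivative bounds from the preparation theorem appear in [9]. The new step is a descent scheme in which both the number of extrapolation sweeps and the number of their failures can be bounded uniformly.

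Section 2 collects preliminaries. Section 3 presents the method and its analysis, Section 4 gives the consequences, and Section 5 concludes.

## 2 Preliminaries on Manifolds and Subanalytic Sets

Throughout, $\mathcal M$ is a compact real-analytic submanifold of $\mathbb R^d$ without boundary, and $D=\max\{1,\operatorname{diam}\mathcal M\}$. Points carry the Euclidean (Frobenius) norm and derivatives carry operator norms. We write $\mathrm P_x$ for the projection onto $\mathrm T_x\mathcal M$ and $R$ for a smooth retraction. By compactness there is $\kappa\ge1$ such that
$$\|R_x(\eta)-x-\eta\|\le\kappa\|\eta\|^2,\qquad \|z-x-\mathrm P_x(z-x)\|\le\kappa\|z-x\|^2 \tag{2.1}$$
for $x,z\in\mathcal M$ and tangent vectors with $\|\eta\|\le1$. We assume that a nearest point of $\mathcal M$ can be computed. On the Stiefel manifold it is the polar factor. Arithmetic and subproblem solutions are exact.

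The Riemannian subdifferential is $\hat\partial F(x)=\mathrm P_x(\nabla f(x)+\partial g(x))$. A point is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\hat\partial F(x))\le\varepsilon$.

"Subanalytic" always means globally subanalytic. This class contains semialgebraic functions and restrictions of analytic functions to compact boxes. A family is subanalytic if it is so jointly in its parameter and its variable. We use the following standard facts [13, 14].

- Sets and maps defined from subanalytic ones by first-order formulas are subanalytic.
- The members of a subanalytic family of sets have a uniformly bounded number of connected components.
- A subanalytic map on an open set is $C^2$ outside a relatively closed null set.

The next lemma is proved in Appendix A.

**Lemma 2.1.** *For each subanalytic family of one of the following kinds, there is a constant $N$ with the stated property.*

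1. *If the members $X$ are subsets of a fixed ball and $0<r\le1$, the $r$-neighborhood of $X$ has volume at most $\operatorname{vol}X+Nr$.*
2. *If the members $u$ are $C^1$ functions on open subsets of a fixed ball and $|u|\le3$, then $\int\|\nabla u\|\le N$.*
3. *If the members are functions $u:\mathbb R\to\mathbb R$, each has a nonempty set $Z$ of at most $N$ points outside which it is analytic and*
$$|u^{(k)}(t)|\le k!\,\Big(\frac N{\operatorname{dist}(t,Z)}\Big)^k|u(t)|\qquad\text{for all }k\ge1 .$$

## 3 Extending the Momentum Step to High Order

As its momentum coefficient tends to one, FISTA predicts the next point by $2z_{j-1}-z_{j-2}$. This sets a second difference to zero. Setting the $q$-th difference to zero gives the prediction
$$\sum_{i=1}^q(-1)^{i-1}\binom qi z_{j-i}. \tag{3.1}$$
Its error is exponentially small in $q$ if the points are equally and closely spaced on an analytic curve. We therefore keep the iterates near curves on which all but one of the free partial derivatives vanish. A safeguard carries the method across the singular points of these curves.

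We consider a family of problems $F_a=f_a+g_a$, $a\in\mathcal A$, and usually omit the subscript.

**Assumption 3.1.** There is $L\ge1$ such that, for every $a$, the gradient $\nabla f_a$ is bounded by $L$ and $L$-Lipschitz on the convex hull of $\mathcal M$, and $g_a$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3.2.** The families $f_a$ and $g_a$ are subanalytic.

After rescaling so that $\|A\|_2\le1$ and $\lambda\le1$, all instances of (1.1) with given $n$ and $p$ form one such family, with $a=(A^TA,\lambda)$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the family, $\mathcal M$ and $R$.

### 3.1 Computing the envelope

Fix $\rho\in(0,1/10]$, small enough in terms of $\kappa$, and set $\mu=\rho^2/(400LD)$. Define
$$U=\{y:\operatorname{dist}(y,\mathcal M)<\rho\},\qquad \varphi(y)=\min_{x\in\mathcal M}\ \mu F(x)+\tfrac12\|x-y\|^2 .$$
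The following lemma is proved in Appendix B.

**Lemma 3.1.** *Under Assumption 3.1 the following hold.*

1. *For $y\in U$ the minimizer $\operatorname{prox}(y)$ is unique and lies within $2\rho$ of $y$. The map $\operatorname{prox}$ is $2$-Lipschitz on $U$, and $\nabla\varphi(y)=y-\operatorname{prox}(y)$.*
2. *Let $y\in U$ and $x\in\mathcal M$ with $\|x-\operatorname{prox}(y)\|\le3\rho$. If $\eta$ solves (1.3) with $v=\nabla f(x)+(x-y)/\mu$, then $\|R_x(\eta)-\operatorname{prox}(y)\|\le\frac12\|x-\operatorname{prox}(y)\|$.*
3. *If $\eta_x$ solves (1.3) with $v=\nabla f(x)$, then $F(R_x(\eta_x))\le F(x)-\|\eta_x\|^2/(4\mu)$.*

Let $\varepsilon\in(0,1/2]$. Draw $b$ uniformly from the cube $\|b\|_\infty\le\varepsilon/(2D\sqrt d)$, and put $F^b=F+\langle b,\cdot\rangle$. The method works with
$$\psi(y)=\varphi(y)+\mu\langle b,y\rangle=\min_{x\in\mathcal M}\Big\{\mu F^b(x)+\tfrac12\|y+\mu b-x\|^2\Big\}-\tfrac12\|\mu b\|^2. \tag{3.2}$$
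On $U$, the gradient $\nabla\psi$ is $3$-Lipschitz and has norm at most $1/2$. Testing the minimum at $y'$ with $\operatorname{prox}(y)$ gives, for $y\in U$ and $\|y'-y\|\le1$,
$$\psi(y')\le\psi(y)+\langle\nabla\psi(y),y'-y\rangle+\tfrac12\|y'-y\|^2\le\psi(y)+\|y'-y\|. \tag{3.3}$$

The method has one further parameter, a power of two $q\ge4$. Put $\delta=2^{-q}$. To *evaluate* $\psi$ at $y\in U$, run $10q$ steps of the iteration in Lemma 3.1(2), starting from a nearest point of $\mathcal M$. This gives approximations of $\operatorname{prox}(y)$, $\psi(y)$ and $\nabla\psi(y)$, each with error at most $\delta^{10}$. We denote the last two by $\tilde\psi(y)$ and $\tilde\nabla\psi(y)$.

### 3.2 The corrector, the momentum sweep and the safeguard

Write $\nabla_\ell\psi$ for the first $\ell$ components of $\nabla\psi$, and $e_\ell$ for the $\ell$-th coordinate vector.

The corrector $\mathrm{Newton}_\ell(y)$ performs $\log_2q+3$ Newton steps on the equation $\nabla_\ell\psi=0$, changing only the first $\ell$ coordinates. It uses computed gradients and forms Jacobians by forward differences with increment $\delta^5$. It *succeeds* if all points lie in $U$, all Jacobians are invertible, and $\|\tilde\nabla_\ell\psi\|\le\delta^3$ at the last point. For $\ell=0$ it returns $y$, and it succeeds if $y\in U$.

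**Algorithm 1: $\mathrm{Sweep}(\ell,y,\sigma)$, with $\sigma=\pm1$.** Stop as soon as a corrector fails, keeping the points recorded so far.

1. Set $z_0=y$. For $j=1,\dots,q$, set $z_j=\mathrm{Newton}_{\ell-1}(z_{j-1}+\sigma\delta e_\ell)$.
2. For $j=q+1,\dots,2q$, obtain $z_j$ by applying $\mathrm{Newton}_{\ell-1}$ to the prediction (3.1).
3. Replace $(z_0,z_1,\dots,z_q)$ by $(z_0,z_2,\dots,z_{2q})$, and record the new $z_q$.
4. If the $\ell$-th coordinates of $z_q$ and $y$ differ by less than $1$, go to Step 2.

The *length* of a recorded point is its displacement in coordinate $\ell$. Since (3.1) is exact on affine sequences, the lengths are the powers of two $2q\delta,4q\delta,\dots,1$.

For $0<s\le1/2$, let $[s]$ be the largest number of the form $2^{-2^i}$, $i\ge0$, that does not exceed $s$. Thus $s^2\le[s]\le s$. The next procedure makes the first $\ell$ coordinates stationary and raises $\tilde\psi$ by at most $\tau$.

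**Algorithm 2: $\mathrm{Descend}(\ell,y,\tau)$.** If $\ell=0$, return $y$.

1. Set $\omega=\tilde\psi(y)+\tau$ and $h=[\tau/4]$. Round the $\ell$-th coordinate of $y$ to a nearest point of $h\mathbb Z$. Set $y\leftarrow\mathrm{Descend}(\ell-1,y,\tau/4)$.
2. If $z=\mathrm{Newton}_\ell(y)$ succeeds and $\tilde\psi(z)\le\omega$, return $z$.
3. Let $\gamma$ be the $\ell$-th component of $\tilde\nabla\psi(y)$. Set $\sigma=-\operatorname{sign}\gamma$ and $h\leftarrow\min\{h,[|\gamma|/4]\}$.
4. Run $\mathrm{Sweep}(\ell,y,\sigma)$. Among the recorded points of length at least $h$, let $z$ minimize $\tilde\psi$. If $z$ exists and $\tilde\psi(z)\le\tilde\psi(y)-h^2$, set $y\leftarrow z$ and go to Step 2.
5. (Safeguard.) Set $y\leftarrow\mathrm{Descend}(\ell-1,\,y+\sigma he_\ell,\,h^2)$ and go to Step 2.

**Algorithm 3: High-order ManPG.** The inputs are $x_0\in\mathcal M$, $\varepsilon$ and $q$.

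1. Draw $b$. Set $y_0=x_0-\mu b$ and $y=\mathrm{Descend}(d,y_0,\mu\varepsilon/4)$.
2. Let $J$ be the symmetric part of the forward-difference Jacobian of $\tilde\nabla\psi$ at $y$. If $J\succ0$, return the computed approximation of $\operatorname{prox}(y)$.
3. Let $z$ be a unit eigenvector for the least eigenvalue of $J$. Among the points $y+2^{-i}z\in U$, $1\le i\le q$, let $y'$ minimize $\tilde\psi$.
4. Set $\tau=\min\{\mu\varepsilon/4,\ (\tilde\psi(y)-\tilde\psi(y'))/2\}$ and $y\leftarrow\mathrm{Descend}(d,y',\tau)$. Go to Step 2.

A run is aborted if it meets an undefined operation outside a corrector.

### 3.3 Convergence analysis

Assumptions 3.1 and 3.2 are in force. Put
$$K=\{y:\operatorname{dist}(y,\mathcal M)\le\rho/2\},\qquad \Omega=\{y:\psi(y)\le\psi(y_0)+\mu\},\qquad \omega_0=\tilde\psi(y_0)+\mu/2 .$$
The oscillation of $F^b$ on $\mathcal M$ is at most $2LD+1$. By (3.2), every $y\in\Omega$ satisfies $\frac12\operatorname{dist}(y+\mu b,\mathcal M)^2\le4\mu LD=\rho^2/100$. Hence $\Omega$ lies within $\rho/4$ of $\mathcal M$.

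For $1\le\ell\le d$ and $w\in\mathbb R^{d-\ell}$, let $G_w(u)=\nabla_\ell\psi(u,w)$. Call the slice $w$ *$r$-regular* if the following holds: whenever $(u,w)\in K$ and $\|G_w(u)\|\le r$, the map $G_w$ is $C^2$ on the open ball $B(u,r)$, and on that ball
$$\|(\mathrm DG_w)^{-1}\|\le1/r,\qquad\|\mathrm D^2G_w\|\le1/r .$$
For $\ell=0$ every slice counts as regular.

**Lemma 3.2.** *For fixed $a,\ell,w$ and $0<r\le\rho/4$, the slice $w$ fails to be $r$-regular with probability at most $Cr\varepsilon^{-d}$.*

*Proof.* Let $G(u)=\nabla_\ell\varphi(u,w)$ on $\{u:(u,w)\in U\}$. This map is bounded, $3$-Lipschitz and independent of $b$. Let $S_0$ be the null set of points near which $G$ is not $C^2$. Outside $S_0$, let $S_1$ be the set where the least singular value of $\mathrm DG$ is below $r$, and let $S_2$ be the set where $\|\mathrm D^2G\|>1/r$.

The image $G(S_0)$ is null. On $S_1$ we have $|\det\mathrm DG|\le3^{\ell-1}r$, so the area formula gives $\operatorname{vol}G(S_1)\le Cr$. Lemma 2.1(2), applied to the entries of $\mathrm DG$, gives $\int\|\mathrm D^2G\|\le C$. Thus $\operatorname{vol}S_2\le Cr$, and so $\operatorname{vol}G(S_2)\le Cr$.

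If the slice is not $r$-regular, then $-\mu(b_1,\dots,b_\ell)$ lies within $4r$ of $G(S_0\cup S_1\cup S_2)$. These images form a subanalytic family in $(a,w,r)$. By Lemma 2.1(1), their $4r$-neighborhoods have volume at most $Cr$. The density of $\mu(b_1,\dots,b_\ell)$ is at most $C\varepsilon^{-d}$, which proves the claim. ∎

We now fix scales that are used only in the analysis:
$$r_d=\varepsilon^{C_0},\qquad h_\ell=[r_\ell^9],\qquad r_{\ell-1}=h_\ell^{d+1}\qquad(\ell=d,\dots,1).$$
Let $\mathcal E$ be the event that, for every $\ell$, every $w\in h_{\ell+1}\mathbb Z\times\dots\times h_d\mathbb Z$ is $r_\ell$-regular. For $\ell<d$, at most $Ch_{\ell+1}^{-d}$ of these slices meet $K$, and $h_{\ell+1}^{-d}r_\ell\le r_d$. So $\mathcal E$ fails with probability at most $Cr_d\varepsilon^{-d}$. Choose $C_0$ so large that
$$\Pr(\mathcal E)\ge1-\varepsilon,\qquad r_d\le\min\{\mu\varepsilon/4,\ 1/(100d)\}.$$
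Since $r_0\ge\varepsilon^{C}$, a condition of the form $q\ge C\log(1/\varepsilon)$ ensures
$$\delta\le r_0^{10}. \tag{3.4}$$
In the next two lemmas we assume $\mathcal E$ and (3.4). By (3.3), if $y\in U$ and $\tilde\psi(y)\le\omega_0$, then every point within $\delta$ of $y$ lies in $\Omega$.

**Lemma 3.3.** *Let $r=r_\ell$, let $w$ be $r$-regular, and let $(u,w)\in K$ with $\|G_w(u)\|\le r^4$. Then $G_w$ has exactly one zero $u^*$ within $r^2/2$ of $u$, and $\|u-u^*\|\le2\|G_w(u)\|/r$. Moreover, $\mathrm{Newton}_\ell(u,w)$ succeeds and returns a point within $\delta^4$ of $(u^*,w)$.*

*Proof.* On the closed ball of radius $r^2/2$ about $u$, the map $u'\mapsto u'-\mathrm DG_w(u)^{-1}G_w(u')$ is a $\frac12$-contraction. It moves the center by at most $\|G_w(u)\|/r\le r^3$. This proves the first assertion.

Let $\epsilon_i$ be the distance from the $i$-th Newton iterate to $u^*$, so that $\epsilon_0\le2r^3$. While $\epsilon_i\le2r^3$, the difference Jacobian has error at most $\sqrt d\,\delta^5/r\le r/2$. Its inverse therefore has norm at most $2/r$, and
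$$\epsilon_{i+1}\le\frac2r\Big(\frac{\epsilon_i^2}{2r}+\frac{\sqrt d\,\delta^5}r\,\epsilon_i+\delta^{10}\Big)\le\frac{\epsilon_i^2}{r^2}+\delta^5 .$$
By induction, $\epsilon_i\le2r^3$ and $2\epsilon_i/r^2\le\max\{2^{-2^i},\,4\delta^5/r^2\}$. After $\log_2q+3$ steps, $\epsilon_i\le2\delta^5\le\delta^4$. The computed residual is then at most $3\delta^4+\delta^{10}\le\delta^3$. ∎

Call $\mathrm{Descend}(\ell,y,\tau)$ *admissible* if $y\in U$, the $j$-th coordinate of $y$ lies in $h_j\mathbb Z$ for every $j>\ell$, $r_\ell^6\le\tau\le\mu$, and $\tilde\psi(y)+\tau\le\omega_0$. A *pass* is one execution of Steps 3 and 4, together with Step 5 if it is reached.

**Lemma 3.4.** *An admissible call returns a point $y'\in U$ with the same last $d-\ell$ coordinates as $y$, such that*
$$\|\tilde\nabla_\ell\psi(y')\|\le\delta^3,\qquad\tilde\psi(y')\le\tilde\psi(y)+\tau .$$
*It makes at most $Cq$ passes and at most $C\log q$ calls at level $\ell-1$. All of these calls are admissible.*

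*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial. For $\ell\ge1$, the properties of $y'$ are enforced by Step 2, so it remains to prove the other assertions. Write $y=(u,t,w)$ with $u\in\mathbb R^{\ell-1}$ and $t\in\mathbb R$. The vector $w$ stays fixed.

*Invariants.* We claim that whenever Step 2 is reached,
$$t\in h\mathbb Z,\qquad h\ge h_\ell,\qquad\|\tilde\nabla_{\ell-1}\psi(y)\|\le\delta^3,\qquad\tilde\psi(y)\le\omega-\tau/2. \tag{3.5}$$
In Step 1 we have $h\ge[r_\ell^6/4]\ge h_\ell$, and rounding raises $\tilde\psi$ by at most $\tau/8+2\delta^{10}\le\tau/4$. The call in that step is therefore admissible, and (3.5) holds after it.

Suppose that (3.5) holds and $|\partial_\ell\psi(y)|\le r_\ell^8$. By Lemma 3.3 the corrector in Step 2 succeeds, and it raises $\tilde\psi$ by at most $5r_\ell^7\le\tau/2$. So the call returns.

Every pass therefore has $|\gamma|/4\ge r_\ell^9$, which preserves $h\ge h_\ell$. All meshes and lengths are powers of two, so $t\in h\mathbb Z$ is preserved too. Since $|\gamma|\ge4h$, (3.3) gives $\tilde\psi(y+\sigma he_\ell)\le\tilde\psi(y)-2h^2$. Thus the call in Step 5 is admissible. In either case the pass preserves (3.5) and lowers $\tilde\psi$ by at least $h^2$.

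*The curve followed by the iterates.* Put $r=r_{\ell-1}$ and
$$\Gamma=\{(u,t,w)\in K:\ (t,w)\text{ is }r\text{-regular},\ \nabla_{\ell-1}\psi(u,t,w)=0\}.$$
At the start of a pass, $t\in h_\ell\mathbb Z$, so $(t,w)$ is $r$-regular. Lemma 3.3 gives a point $\hat y\in\Gamma$ with the same $t$ such that
$$\|y-\hat y\|\le\delta^2,\qquad|\tilde\psi(y)-\psi(\hat y)|\le2\delta^2 .$$
Each pass lowers $\tilde\psi$ by at least $h_\ell^2>4\delta^2$. Hence different passes have different points $\hat y$.

The sets $\Gamma$ form a subanalytic family in $(a,b,w,r)$. Their fibers over $t$ are discrete, so the fibers have uniformly bounded size. Order each fiber lexicographically to obtain finitely many subanalytic functions $u_i(t)$. Apply Lemma 2.1(3) to their coordinates and to $\partial_\ell\psi(u_i(t),t,w)$, extending each by zero where it is undefined. Let $Z$ consist of the resulting exceptional points and the boundary points of the domains of the $u_i$.

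We obtain a constant $N$ with the following properties. The set $Z$ and every fiber of $\Gamma$ have at most $N$ points. Over $\mathbb R\setminus Z$, the set $\Gamma$ consists of at most $N$ analytic arcs $t\mapsto(u(t),t,w)$. Each arc is defined on a component of $\mathbb R\setminus Z$ of length at most $N$. On an arc, $V(t)=\psi(u(t),t,w)$ has derivative $V'=\partial_\ell\psi$, and
$$\|u^{(k)}(t)\|\le k!\Big(\frac N{\operatorname{dist}(t,Z)}\Big)^k\quad(k\ge1),\qquad|V''(t)|\le\frac{N|V'(t)|}{\operatorname{dist}(t,Z)}. \tag{3.6}$$
By Gronwall's inequality, $V'$ either vanishes identically on an arc or has no zero there.

Let $\Delta=\operatorname{dist}(t,Z)$ at the start of a pass. Call the pass *singular* if $\Delta<8Nh$ after Step 3, and *ordinary* otherwise.

*Singular passes.* For a given $h$, at most $N(16N+1)$ points of $h\mathbb Z$ lie within $8Nh$ of $Z$. Each carries at most $N$ points of $\Gamma$, and no point $\hat y$ is repeated. The mesh has the form $2^{-2^i}\ge\delta$, so it takes at most $\log_2q+1$ values. There are thus at most $C\log q$ singular passes.

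*Ordinary passes.* Let $H$ be the largest power of two with $H\le\Delta/(8N)$. Then $2q\delta\le h\le H\le1$. The point $\hat y$ lies on an arc, which extends over the segment $I$ from $t$ to $t+\sigma H$. On $I$, (3.6) gives
$$\|u^{(k)}\|\le k!\,(4H)^{-k},\qquad|V''|\le|V'|/(4H).$$
Also $-\sigma V'(t)\ge|\gamma|-4\delta^2\ge3h$. It follows that
$$-\sigma V'\ge3he^{-1/4}\ge2h\quad\text{on }I. \tag{3.7}$$
In particular, the arc over $I$ lies in $\Omega$.

We show by induction that every point of the sweep over $I$ is computed successfully and lies within $\delta^2$ of the point of the arc with the same $\ell$-th coordinate. This holds for $z_0$. A prediction in Step 1 of the sweep has error at most $\delta^2+\delta/(4H)$. For a prediction (3.1) with spacing $s$, the errors of the earlier points contribute at most $2^q\delta^2=\delta$. Since $qs\le H$, the $q$-th difference of the arc contributes at most
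$$s^q\max_I\|u^{(q)}\|\le\Big(\frac{qs}{4H}\Big)^q\le\delta^2 .$$
Every prediction is therefore within $\delta/h_\ell\le r^9$ of the arc. It lies in $K$, on an $r$-regular slice, and its residual is at most $r^4$. By Lemma 3.3, including its uniqueness assertion, the corrector returns a point within $\delta^4$ of the arc. This completes the induction.

The sweep thus records a point of length $H$. By (3.7), its computed value is at most
$$V(t+\sigma H)+2\delta^2\le\tilde\psi(y)-2hH+4\delta^2\le\tilde\psi(y)-h^2 .$$
So Step 4 accepts a point, and the safeguard is not used. This proves the bound on recursive calls.

Every later point $\hat y'$ satisfies
$$\psi(\hat y')\le V(t+\sigma H)+4\delta^2<V(t+\sigma H/2).$$
Since $V$ is strictly monotone on the arc, the segments from $t$ to $t+\sigma H/2$ are disjoint for different ordinary passes on that arc. On such a segment $\delta\le\operatorname{dist}(\cdot,Z)\le2\Delta$, and $H/2\ge\Delta/(32N)$. Each segment therefore contributes at least $1/(64N)$ to the integral of $1/\operatorname{dist}(\cdot,Z)$. Over the part of the arc where $\operatorname{dist}(\cdot,Z)\ge\delta$, this integral is at most $2\log(N/\delta)$. Hence there are at most $Cq$ ordinary passes. ∎

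**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 there is a constant $C$ with the following property. Let $a\in\mathcal A$, $x_0\in\mathcal M$ and $\varepsilon\in(0,1/2]$, and let $q\ge C\log(1/\varepsilon)$ be a power of two. With probability at least $1-\varepsilon$, Algorithm 3 solves at most $Cq^4(\log q)^d$ subproblems and returns $x\in\mathcal M$ within $\varepsilon$ of a point $\bar x$ such that*

1. *$\bar x$ is a strict local minimizer of $F+\langle b,\cdot\rangle$ on $\mathcal M$, where $\|b\|\le\varepsilon$;*
2. *$\operatorname{dist}(0,\hat\partial F(\bar x))\le\varepsilon$ and $F(\bar x)\le F(x_0)+\varepsilon$.*

*In particular, $O(\log^5(1/\varepsilon))$ subproblems suffice, uniformly over the family.*

*Proof.* Assume $\mathcal E$ and (3.4), and put $r=r_d$. The first call in Algorithm 3 is admissible. After any admissible call at level $d$, the point $y$ lies within $\delta^2$ of a critical point $y^*\in\Omega$ of $\psi$.

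By regularity, the eigenvalues of $\nabla^2\psi(y^*)$ have absolute value at least $r$, and the third derivative of $\psi$ is bounded by $1/r$ on $B(y^*,r)$. Moreover, $\|J-\nabla^2\psi(y^*)\|\le r/8$. So $J\succ0$ if and only if $\nabla^2\psi(y^*)\succ0$.

Suppose that the test fails. Then $\langle z,\nabla^2\psi(y^*)z\rangle\le-3r/4$. For the power of two $s\in(r^2/2,r^2]$,
$$\psi(y^*+sz)\le\psi(y^*)-\frac{3rs^2}8+\frac{s^3}{6r}\le\psi(y^*)-\frac{r^5}{20}.$$
Hence $\tilde\psi(y)-\tilde\psi(y')\ge2r^6$. The next call is admissible, and its output has computed value at most $\tilde\psi(y)-r^6$. No critical point is therefore visited twice. The critical points in $K$ are isolated, so their number is uniformly bounded. The algorithm stops after at most $C$ calls at level $d$, near a strict local minimizer $y^*$ of $\psi$.

Put $\bar x=\operatorname{prox}(y^*)$. The output lies within $2\delta^2+\delta^{10}\le\varepsilon$ of $\bar x$. The equation $\nabla\psi(y^*)=0$ says that $\bar x=y^*+\mu b$. By (3.2), for $x'\in\mathcal M\setminus\{\bar x\}$ near $\bar x$,
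$$\mu F^b(x')\ge\psi(x'-\mu b)+\tfrac12\|\mu b\|^2>\psi(y^*)+\tfrac12\|\mu b\|^2=\mu F^b(\bar x).$$
This proves the first assertion, and it gives $-\mathrm P_{\bar x}b\in\hat\partial F(\bar x)$. Next, $\psi(y^*)\le\psi(y_0)+\mu\varepsilon/4+3\delta^2$ implies $F^b(\bar x)\le F^b(x_0)+\varepsilon/2$. Since $\|b\|D\le\varepsilon/2$, the second assertion follows.

It remains to count. By Lemma 3.4 there are at most $C(\log q)^{d-1}$ calls at positive levels, each with at most $Cq$ passes. A pass uses $O(q^2)$ correctors, a corrector uses $O(d\log q)$ evaluations, and an evaluation uses $10q$ subproblems. ∎

The remaining work consists of projections, retractions, linear combinations and $d\times d$ linear algebra. The number of these operations obeys the same bound.

## 4 Consequences

### 4.1 A convergence rate for every KL exponent

The following scheme needs neither a target accuracy nor the constant of Theorem 3.1. For $i=1,2,\dots$, put $\alpha_i=2^{-i^2}$ and let $q_i$ be the least power of two above $4i^2\log(i+2)$. Starting from $x_{i-1}$, apply Algorithm 3 to $F+\alpha_i\|\cdot-x_{i-1}\|^2$ with $\varepsilon=\alpha_i^2$ and $q=q_i$. Call the output $x_i$. If the run aborts or reaches $q_i^{17/4}$ subproblems, stop it and set $x_i=x_{i-1}$.

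**Corollary 4.1.** *Almost surely, $x_i$ converges to a stationary point $x_*$ of (1.2). If $x^{(k)}$ is the last iterate available after $k$ subproblems, then*
$$\|x^{(k)}-x_*\|\le C\exp(-ck^{1/5}),$$
*where $C$ and $c$ may depend on the instance and the run.*

*Proof.* The regularized objectives form a family that satisfies both assumptions, with $L+2D$ in place of $L$. By Theorem 3.1 and the Borel–Cantelli lemma, almost surely all but finitely many runs succeed within their budgets. For large $i$ there is then $\bar x_i$ with
$$\|x_i-\bar x_i\|\le\alpha_i^2,\qquad\operatorname{dist}(0,\hat\partial F(\bar x_i))\le C\alpha_i,$$
$$F(\bar x_i)+\alpha_i\|\bar x_i-x_{i-1}\|^2\le F(x_{i-1})+\alpha_i^2 .$$
Thus $F(x_i)\le F(x_{i-1})+C\alpha_i^2$, and $F(x_i)$ converges to some $F_*$.

The subanalytic Łojasiewicz inequality [4] and compactness give $\theta\in[1/2,1)$ such that $|F(x)-F_*|^\theta\le C\operatorname{dist}(0,\hat\partial F(x))$ whenever $F(x)$ is close to $F_*$. Hence $|F(x_i)-F_*|+|F(\bar x_i)-F_*|\le C\alpha_i^{1/\theta}$. Since $1/\theta>1$,
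$$\|\bar x_i-x_{i-1}\|^2\le C\alpha_{i-1}^{1/\theta}/\alpha_i\le C2^{-ci^2}.$$
So $x_i$ converges to some $x_*$, and $\|x_i-x_*\|\le C2^{-ci^2}$. The limit is stationary because $\hat\partial F$ has a closed graph. The first $i+1$ runs use at most $Ci^{10}$ subproblems, which gives the rate. ∎

The KL exponent therefore affects the constants in the rate, but not the power of $k$.

### 4.2 Large-scale sparse PCA

For (1.1), the dependence on $n$ can be replaced by a dependence on the penalty, at the price of a factor $1/\varepsilon$.

**Corollary 4.2.** *Consider (1.1) with $\|A\|_2\le1$ and $0<\lambda\le1$, and let $X_0$ have at most $s_0$ nonzero rows. For $\varepsilon\le\varepsilon_0$, with probability at least $1-\varepsilon$, a point within $\varepsilon$ of a $5\sqrt p\,\varepsilon$-stationary point can be found using $C/\varepsilon$ matrix-vector products with $A^TA$ and $C\varepsilon^{-1}\log^5(1/\varepsilon)$ subproblems, each in at most $C$ variables. Here $C$ and $\varepsilon_0$ depend only on $p$, $\lambda$ and $s_0$.*

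*Proof.* Put $B=A^TA$. Suppose that $F(X_k)\le F(X_0)$ and that $X_k$ has at most $s$ nonzero rows, where $s\ge s_0$ is fixed below. Let $S$ index these rows together with the rows of $2BX_k$ of norm at least $\lambda/2$. Then $|S|\le s+16p/\lambda^2$.

Form $B_{SS}$, and apply Theorem 3.1 with accuracy $\varepsilon^3$ to $F+\varepsilon\|\cdot-X_k\|^2$, restricted to matrices supported on the rows in $S$. Let $X$ and $\bar X$ be the resulting points. On the rows in $S$, stationarity gives
$$\lambda\Xi=2B\bar X-\bar X\Lambda-E,\qquad\Xi\in\partial\|\bar X\|_1,\quad\Lambda=\Lambda^T,\quad\|E\|\le5\sqrt p\,\varepsilon. \tag{4.1}$$
We have $\lambda\|\bar X\|_1\le F(X_0)+1+p\le p\sqrt{s_0}+p+1$ and $\|\bar X^T\Xi\|\le\sqrt p\,\|\bar X\|_1$. Multiplying (4.1) by $\bar X^T$ bounds $\|\Lambda\|$ in terms of $p$ and $s_0$. Then (4.1) gives $\lambda\|\Xi\|\le C_1(p,s_0)$. Every nonzero entry of $\bar X$ contributes $1$ to $\|\Xi\|^2$. So $\bar X$ has at most $s:=\max\{s_0,\lceil C_1^2/\lambda^2\rceil\}$ nonzero rows.

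If $\|X-X_k\|\le\lambda/8$, stop. In that case $\|\bar X-X_k\|\le\lambda/4$, so the rows of $2B\bar X$ outside $S$ have norm at most $\lambda$. Thus (4.1) extends to all rows, with $E=0$ outside $S$. Hence $\bar X$ is $5\sqrt p\,\varepsilon$-stationary for (1.1).

Otherwise, keep the $s$ largest rows of $X$, set the others to zero, and let $X_{k+1}$ be the polar factor. It has at most $s$ nonzero rows and lies within $4\varepsilon^3$ of $\bar X$. Since $\|\bar X-X_k\|\ge\lambda/16$,
$$F(X_{k+1})\le F(X_k)-\varepsilon\lambda^2/256+C\varepsilon^3\le F(X_k)-\varepsilon\lambda^2/512 .$$
As $F\ge-p$, there are at most $C/\varepsilon$ rounds. Each uses $p+|S|$ products with $B$. The total failure probability is at most $C\varepsilon^2\le\varepsilon$. ∎

### 4.3 Comparison with the information-theoretic limit

If the family is known and computation is free, the optimal number of calls can be determined. The upper bound below uses the halving algorithm of learning theory [23]. Unlike Algorithm 3, it enumerates a number of objects polynomial in $1/\varepsilon$. The lower bound is a bisection argument of the kind used in [8].

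**Theorem 4.1.**

1. *For each family satisfying Assumptions 3.1 and 3.2, some deterministic method finds $x$ with $\|\eta_x\|/\mu\le\varepsilon$ and $F(x)\le F(x_0)+\varepsilon$ after evaluating $F$ and $\eta$ at $C\log(1/\varepsilon)$ points.*
2. *There is such a family on the circle, with $g=0$, for which the following holds. Any randomized method that returns a point within $\varepsilon$ of an $\varepsilon$-stationary point, with probability at least $1/2$ on every instance, needs $\frac12\log_2(1/\varepsilon)-C$ evaluations of $(f,\nabla f)$ in the worst case.*

*Proof.* (1) Normalize $F_a(x_0)=0$. Let $s=c\varepsilon^2$ with $c$ small, and take an $s$-net of $\mathcal M$ that contains $x_0$ and has at most $Cs^{-d}$ points. The *table* of an instance lists $F_a(x)$ and the coordinates of $\eta_x$ at each net point, rounded down to multiples of $s$.

A table is determined by $s^{-O(1)}$ threshold conditions on $a$, all drawn from one subanalytic family of sets. Any $k$ members of such a family cut $\mathcal A$ into at most $Ck^C$ parts [13, Chapter 5]. So there are $s^{-O(1)}$ tables.

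Keep the tables consistent with the answers so far. If at some net point no entry is shared by more than half of them, query that point. Otherwise query the net point $x$ whose majority entry has the least function value. Each query at least halves the set of tables, unless the answer at this $x$ is its majority entry. In that case stop.

At termination $F(x)<s\le\varepsilon$. Suppose that $\|\eta_x\|>\mu\varepsilon$, and let $x'$ be a net point nearest to $R_x(\eta_x)$. Two strict majorities intersect, so some instance $a'$ has the majority entries at both $x$ and $x'$. Its direction at $x$ lies within $\sqrt d\,s$ of $\eta_x$. Lemma 3.1(3) gives
$$F_{a'}(x')\le F_{a'}(x)-\mu\varepsilon^2/16+Cs\le F_{a'}(x)-s .$$
This contradicts the choice of $x$.

(2) Let $\chi$ be a piecewise polynomial $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In the angle $\vartheta\in[0,2\pi)$, put
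$$f(\vartheta)=2\varepsilon\Big(2\pi\chi\big((\vartheta-\vartheta_0)/\sqrt\varepsilon\big)-\vartheta\Big),\qquad0\le\vartheta_0\le2\pi-\sqrt\varepsilon .$$
Extend $f$ to the plane with a fixed piecewise polynomial $C^2$ radial cutoff. With parameters $(\vartheta_0,\varepsilon)$, this family satisfies both assumptions. Outside the arc $(\vartheta_0,\vartheta_0+\sqrt\varepsilon)$ the slope is $-2\varepsilon$, so all $\varepsilon$-stationary points lie in that arc.

Choose the arc uniformly among $\lfloor2\pi/\sqrt\varepsilon\rfloor$ disjoint ones. A query that misses it reveals only on which side it lies. A deterministic method with $k$ queries can therefore hit at most $2^k-1$ of the arcs, and otherwise has at most $2^k$ possible outputs. For small $\varepsilon$, each output is within $\varepsilon$ of at most three arcs. So the method succeeds on at most $2^{k+2}$ arcs. Averaging over the random seed proves the bound. ∎

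## 5 Conclusion and future directions

On subanalytic problems, the ManPG subproblem supports polylogarithmic complexity without any regularity condition at the solution. Analyticity makes high-order momentum accurate along stationary curves, and uniform finiteness limits how often the safeguard is needed. The polynomial rates associated with the KL exponent are thus not inherent in the problems.

Three questions remain. The first is whether a method with light arithmetic and no knowledge of the family can attain the order $\log(1/\varepsilon)$ of Theorem 4.1. The second is whether the local constants can be made to depend on the number of degenerate directions instead of the ambient dimension. The third is whether a small fixed order in (3.1), combined with a Krylov corrector, improves AManPG in practice.

## Appendix A: Proof of Lemma 2.1

(1) The $r$-neighborhood of $X\subset\mathbb R^\ell$ lies in $X+[-r,r]^\ell$. Form this set by adding one coordinate segment at a time. Each intermediate set belongs to a subanalytic family, so it meets every axis-parallel line in a bounded number of intervals. Adding a segment increases the length on each parallel line by at most $Cr$. Fubini's theorem gives the claim.

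(2) On an axis-parallel line, the domain of $u$ splits into a bounded number of points and intervals of monotonicity. The absolute value of the corresponding partial derivative has integral at most $6$ over each interval. Fubini's theorem again gives the claim.

(3) We use the subanalytic preparation theorem [24, 22], in the following form. The domain of a subanalytic function $u(a,t)$ has a finite cell decomposition such that, on each cell whose $t$-fibers are open intervals,
$$u(a,t)=c_0(a)\,|t-t_0(a)|^{\nu_0}\,W(\Theta(a,t)),\qquad\Theta(a,t)=\big(c_j(a)\,|t-t_0(a)|^{\nu_j}\big)_{j=1}^{l}.$$
Here $t_0$ and the $c_j$ are subanalytic, the $\nu_j$ are rational, and $t\ne t_0(a)$ on the cell. The map $\Theta$ is bounded, and $W$ is analytic and nonvanishing near the closure of its image.

Let $Z$ consist of $0$, the centers $t_0(a)$, and the endpoints of the fibers of all cells over $a$. Fix $t\notin Z$. For complex $z$ with $|z-t|\le c|t-t_0(a)|$, continue each power by
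$$|t-t_0(a)|^{\nu_j}\Big(\frac{z-t_0(a)}{t-t_0(a)}\Big)^{\nu_j}.$$
If $c$ is small, independently of $(a,t)$, then $\Theta(a,z)$ stays in a complex neighborhood on which $W$ is holomorphic and bounded. Also, $|W|$ is bounded below on the real image of $\Theta$. So the germ of $u(a,\cdot)$ at $t$ extends to this disc with modulus at most $C|u(a,t)|$. Cauchy's estimates and $|t-t_0(a)|\ge\operatorname{dist}(t,Z)$ give the stated bound. ∎

## Appendix B: Proof of Lemma 3.1

Write $\Phi_y(x)=\mu F(x)+\frac12\|x-y\|^2$. In this appendix $C$ depends only on $\kappa$. Note that $2\mu L\le\rho$.

(1) Let $x$ minimize $\Phi_y$ on $\mathcal M$, with $y\in U$. Comparison with a nearest point gives $\frac12\|x-y\|^2\le\frac12\rho^2+2\mu LD$, so $\|x-y\|\le2\rho$. The optimality condition is
$$y-x=\mu\nabla f(x)+\mu\xi+\nu,\qquad\xi\in\partial g(x),\quad\nu\perp\mathrm T_x\mathcal M,\quad\|\nu\|\le3\rho .$$
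Take a second such pair $(y',x')$. Monotonicity of $\partial g$ and (2.1) give
$$\langle y-y',x-x'\rangle\ge(1-\mu L-6\kappa\rho)\|x-x'\|^2\ge\tfrac12\|x-x'\|^2 .$$
This proves uniqueness and the Lipschitz bound. The gradient formula follows from Danskin's theorem.

(2) Put $z=\operatorname{prox}(y)$ and $\zeta=\mathrm P_x(z-x)$. The vector $\eta$ minimizes the $1$-strongly convex function
$$Q(\xi)=\mu\big(f(x)+\langle\nabla f(x),\xi\rangle+g(x+\xi)\big)+\tfrac12\|x+\xi-y\|^2$$
over $\mathrm T_x\mathcal M$. Its optimality condition gives $\|\eta\|\le\|x-y\|+2\mu L\le6\rho$. All points involved lie within $C\rho$ of $y$, so (2.1) and Assumption 3.1 yield
$$|\Phi_y(R_x(\eta))-Q(\eta)|\le C\rho\|\eta\|^2,\qquad|\Phi_y(z)-Q(\zeta)|\le C\rho\|z-x\|^2. \tag{B.1}$$
Since $\Phi_y(z)\le\Phi_y(R_x(\eta))$,
$$\tfrac12\|\zeta-\eta\|^2\le Q(\zeta)-Q(\eta)\le C\rho\big(\|\eta\|^2+\|z-x\|^2\big)\le C\rho\big(2\|\zeta-\eta\|^2+3\|z-x\|^2\big).$$
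For small $\rho$ this gives $\|\zeta-\eta\|\le\frac14\|z-x\|$, and hence $\|\eta\|\le2\|z-x\|$. By (2.1),
$$\|R_x(\eta)-z\|\le\|\zeta-\eta\|+\kappa\|\eta\|^2+\kappa\|z-x\|^2\le\big(\tfrac14+15\kappa\rho\big)\|z-x\|\le\tfrac12\|z-x\| .$$

(3) Take $y=x$, so that $\eta=\eta_x$. Strong convexity gives $Q(\eta)\le\mu F(x)-\frac12\|\eta\|^2$. For small $\rho$, the first estimate in (B.1) then gives $\mu F(R_x(\eta))\le\mu F(x)-\frac14\|\eta\|^2$. ∎
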